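# When is an almost Gaussian channel close to a Gaussian channel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel on $d$ bosonic modes that sends Gaussian states to Gaussian states is a Gaussian channel. We determine how stable this characterization is. Suppose that every Gaussian input, possibly entangled with reference modes, is sent to within Bures distance $\delta$ of some Gaussian state. For each $n\ge1$ we find one Gaussian channel that reproduces the given channel, up to an error $C\delta\log(2dn)$, on all Gaussian inputs of mean photon number at most $n$. The factor $\log(2dn)$ is optimal up to a universal constant, for all $d$ and all $n\geq 1$. Moreover, there are channels with $\delta\to0$ as $d\to\infty$ that stay a constant distance from every Gaussian channel already for $n=1$. If the hypothesis is imposed without reference modes, no bound linear in $\delta$ holds, even for one mode. Our examples also show that two inequalities of Zhuang, Shor and Shapiro between measures of non-Gaussianity can be strict, which answers a question of theirs.

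**Contents.** 1. Introduction · 2. Preliminaries · 3. Almost Gaussian Channels · 4. Optimality of the Logarithm · 5. The Role of the Reference Modes · 6. Conclusion · Appendix A. Concentration of the Photon Number

## 1. Introduction

Gaussian channels are the standard model of loss, amplification and noise in quantum optics, and they can be defined in several ways. Devendra, John and Sumesh [DJS25, Theorem 3.1] prove that the definitions agree; see also the earlier results [DMGH15, Pol22]. A channel preserves Gaussian states if and only if it does so in the presence of reference modes. In that case it is described by two matrices $X,Y$ and a displacement, and it has a Gaussian unitary dilation. A physical device preserves Gaussian states only approximately. One should therefore ask, as Hyers did for additive maps [Hye41], how much of this theorem survives an error.

Let $\delta(\Psi)$ be the largest Bures distance from the set of Gaussian states that a $d$-mode channel $\Psi$ can produce from a Gaussian input with reference modes. Let $\Delta_n(\Psi)$ be the distance from $\Psi$ to the set of Gaussian channels, measured on Gaussian inputs of mean photon number at most $n$. Our main result is that the best constant in the inequality $\Delta_n(\Psi)\le K(d,n)\,\delta(\Psi)$ satisfies
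$$c\log(2dn)\le K(d,n)\le C\log(2dn),\qquad d\geq 1,\ n\ge1,$$
with universal constants $c,C>0$. The two logarithms have different causes. The term $\log n$ appears because the logarithm of the photon number is almost constant in every Gaussian state. The term $\log d$ appears because weak squeezing spread over many modes behaves like the displacement of one further mode. An almost Gaussian channel can turn it into an actual displacement, and a Gaussian channel cannot.

The closest earlier work is by Zhuang, Shor and Shapiro [ZSS18], who define relative entropy versions of these quantities without an energy constraint. The version without reference modes appears in [GP10]. It is shown in [ZSS18] that the non-Gaussianity a channel generates is at most its distance from the Gaussian operations. We know of no earlier estimate in the opposite direction. For pure *states*, robust characterizations of Gaussianity with constants independent of $d$ were obtained recently [BCWW26, IOP+26, YPH+26]. A different exact characterization of Gaussian channels, through convolution, is given in [MLW26].

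Section 2 fixes the notation. Section 3 proves the upper bound, and Section 4 constructs the examples that match it. Section 5 shows that reference modes, which are redundant in the exact theorem, cannot be dropped from the approximate one. Section 6 answers the question from [ZSS18].

## 2. Preliminaries

The letters $c,C$ denote positive universal constants whose values may change from line to line. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator norm, $\mathcal N(\mathbf m,\Sigma)$ for a normal law and $\gamma$ for the standard normal density on $\mathbb R$. A *channel* is a completely positive trace-preserving map on the trace-class operators of $\Gamma(\mathbb C^d)\cong L^2(\mathbb R^d)$.

### 2.1. Gaussian States and Gaussian Channels

We use the normalization of [DJS25], in which the quadratures $q_1,\dots,q_d,p_1,\dots,p_d$ have variance one in the vacuum. The Gaussian state $\rho_{(\mathbf m,S)}$ has mean $\mathbf m\in\mathbb R^{2d}$ and covariance $S$, where $S+iJ\ge0$ and $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. For $\Sigma\ge0$,
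$$\rho_{(\mathbf m,S+\Sigma)}=\mathbb E\,\rho_{(\mathbf m+\mathbf x,S)},\qquad \mathbf x\sim\mathcal N(0,\Sigma).\tag{1}$$
By [DJS25, Section 3], the *Gaussian channels* are exactly those given by
$$\rho_{(\mathbf m,S)}\mapsto\rho_{(X^T\mathbf m+\mathbf w,\;X^TSX+Y)},\qquad Y+i(J-X^TJX)\ge0.\tag{2}$$

Williamson's theorem gives $S\ge L^TL$ for a symplectic matrix $L$, with equality for pure states. The spectrum of $L^TL$ is invariant under $\lambda\mapsto1/\lambda$. Hence the ordered eigenvalues of $S$ satisfy $\lambda_i\lambda_{2d+1-i}\ge1$. Let $N$ be the total photon number operator. For $\tau=\rho_{(\mathbf m,S)}$ it follows that
$$n_\tau:=\operatorname{tr}(\tau N)=\tfrac14(\operatorname{tr}S-2d+|\mathbf m|^2),\qquad|\mathbf m|^2\le4n_\tau,\qquad\|S\|\le4n_\tau+2.\tag{3}$$

The *canonical purification* $\varphi_\tau$ of a state $\tau$ is the pure state of $d$ reference modes and the $d$ input modes whose wave function is the integral kernel of $\tau^{1/2}$. Its input marginal is $\tau$, and for bounded $M$,
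$$\operatorname{tr}_2\big(\varphi_\tau(I\otimes M)\big)=(\tau^{1/2}M\tau^{1/2})^T.\tag{4}$$
Transposition reverses the momenta, so it preserves Gaussian states. If $\tau$ is Gaussian, then $\tau^{1/2}$ is a multiple of a Gaussian state, and so $\varphi_\tau$ is Gaussian.

### 2.2. The Bures Distance

For positive trace-class operators put
$$F(\omega,\sigma)=\|\omega^{1/2}\sigma^{1/2}\|_1,\qquad\beta(\omega,\sigma)^2=\operatorname{tr}\omega+\operatorname{tr}\sigma-2F(\omega,\sigma).$$
The function $\beta$ is a metric that does not increase under channels, and $\beta^2$ is jointly convex and homogeneous. For states we have $\frac12\|\omega-\sigma\|_1\le\beta\le\|\omega-\sigma\|_1^{1/2}$. We also have $\beta^2\le-2\log F\le D(\omega\|\sigma)$, where $D$ is the relative entropy. By [BBP15, Eq. (9)],
$$F(\rho_{(\mathbf m,S)},\rho_{(\mathbf m',S')})=F(\rho_{(0,S)},\rho_{(0,S')})\exp\{-\tfrac14(\mathbf m-\mathbf m')^T(S+S')^{-1}(\mathbf m-\mathbf m')\}.\tag{5}$$

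For channels $\Psi,\Phi$ and a state $\tau$ define
$$\beta_\tau(\Psi,\Phi)=\beta\big((\mathrm{id}\otimes\Psi)(\varphi_\tau),(\mathrm{id}\otimes\Phi)(\varphi_\tau)\big).$$
Any purification of $\tau$ gives the same value, and any other extension of $\tau$ gives at most this value. The next lemma is a standard consequence of Uhlmann's theorem [Uhl76]; compare [KSW08].

**Lemma 2.1.** *If $\tau=\mathbb E\,\tau_{\mathbf x}$ is a mixture of states, then $\mathbb E\,\beta_{\tau_{\mathbf x}}(\Psi,\Phi)^2\le\beta_\tau(\Psi,\Phi)^2$. If two states satisfy $\tau\le a\tau'$, then $\beta_\tau(\Psi,\Phi)^2\le a\,\beta_{\tau'}(\Psi,\Phi)^2$.*

*Proof.* Take Stinespring isometries $V,V'$ for $\Psi,\Phi$ with a common environment. Uhlmann's theorem gives
$$\beta_\tau(\Psi,\Phi)^2=\inf_U\operatorname{tr}\big(\tau\,|V-(I\otimes U)V'|^2\big),$$
where $U$ ranges over the unitaries of the environment. This is an infimum of positive linear functionals of $\tau$. ∎

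### 2.3. Measures of Non-Gaussianity

**Definition 2.2.** For a channel $\Psi$ and an integer $k\ge0$ let
$$\delta_k(\Psi)=\sup_\rho\inf_\sigma\beta\big((\mathrm{id}\otimes\Psi)(\rho),\sigma\big),\qquad\delta(\Psi)=\sup_k\delta_k(\Psi),$$
where $\rho,\sigma$ range over the Gaussian states of $k+d$ modes. For $n\ge1$ let
$$\Delta_n(\Psi)=\inf_{\Phi\text{ Gaussian}}\ \sup\{\beta_\tau(\Psi,\Phi):\tau\text{ Gaussian},\ n_\tau\le n\}.$$
Let $K(d,n)$ be the least constant such that $\Delta_n(\Psi)\le K(d,n)\,\delta(\Psi)$ for all $d$-mode channels.

Thus $\delta_0$, $\delta$ and $\Delta_n$ measure the failure of statements (i), (v) and (ii), respectively, of [DJS25, Theorem 3.1]. Since $\mathrm{id}\otimes\Phi$ is Gaussian whenever $\Phi$ is,
$$\delta(\Psi)\le\sup_{\tau\text{ Gaussian}}\ \inf_{\Phi\text{ Gaussian}}\beta_\tau(\Psi,\Phi).\tag{6}$$

## 3. Almost Gaussian Channels

Throughout this section $\Psi$ is a channel and $\delta$ is any number larger than $\delta(\Psi)$. We first reverse (6), using the correspondence between Gaussian channels and bipartite Gaussian states [GC02]. Canonical purifications suffice for this; for a Gaussian form of Uhlmann's theorem see [GU27].

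**Proposition 3.1.** *For every Gaussian state $\tau$ there is a Gaussian channel $\Phi_\tau$ with $\beta_\tau(\Psi,\Phi_\tau)\le3\delta$.*

*Proof.* Choose a Gaussian state $\sigma$ with $\beta((\mathrm{id}\otimes\Psi)(\varphi_\tau),\sigma)<\delta$. After adding a small multiple of $I$ to its covariance, we may assume that the covariance $A$ of its reference marginal satisfies $A+iJ>0$. Write this marginal as $\theta^T$, so that $\theta$ is Gaussian and $\beta(\tau,\theta)<\delta$. Hölder's inequality gives
$$F(\tau,\theta)^2\le\|\tau^{1/4}\theta^{1/4}\|_2^2=\operatorname{tr}(\tau^{1/2}\theta^{1/2})=F(\varphi_\tau,\varphi_\theta).$$
Hence $\beta(\varphi_\tau,\varphi_\theta)\le\sqrt2\,\delta$.

Write the covariances of $\varphi_\theta$ and $\sigma$ as
$$\begin{bmatrix}A&B_1\\B_1^T&A_1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}A&B_2\\B_2^T&A_2\end{bmatrix}.$$
Since $\varphi_\theta$ is pure, the first matrix plus $i(J\oplus J)$ has rank $2d$. Its Schur complement therefore vanishes:
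$$A_1+iJ=B_1^T(A+iJ)^{-1}B_1.$$
The matrix $A_1$ is $A$ with the momenta reversed, so the left side is invertible. Thus $B_1$ is invertible. Put $X=B_1^{-1}B_2$ and $Y=A_2-X^TA_1X$. The Schur complement for $\sigma$ gives
$$A_2+iJ\ge B_2^T(A+iJ)^{-1}B_2=X^T(A_1+iJ)X,$$
which is the condition in (2). Choosing $\mathbf w$ to match the means, we obtain a Gaussian channel $\Phi_\tau$ with $(\mathrm{id}\otimes\Phi_\tau)(\varphi_\theta)=\sigma$. The triangle inequality gives $\beta_\tau(\Psi,\Phi_\tau)\le(1+\sqrt2)\delta$. ∎

The task is now to find one channel that works for many $\tau$ at once. Fix $\tau=\rho_{(\mathbf m,S)}$ and write $\tau_{\mathbf x}=\rho_{(\mathbf m+\mathbf x,S)}$.

**Lemma 3.2.** *Let $\Phi,\Phi'$ be Gaussian channels. Then:*

(i) *$\beta_\tau(\Phi,\Phi')\le\max_\pm\beta_{\tau_{\pm\mathbf x}}(\Phi,\Phi')$ for all $\mathbf x\in\mathbb R^{2d}$;*

(ii) *$\beta_\tau(\Phi,\Phi')\le\sqrt2\,\beta_\theta(\Phi,\Phi')$ whenever $\theta=\rho_{(\mathbf m,S+\Sigma)}$ with $\Sigma\ge0$.*

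*Proof.* Purify $\tau_{\mathbf x}$ by displacing $\varphi_\tau$. The two outputs have covariances independent of $\mathbf x$ and means affine in $\mathbf x$. By (5), $-\log F$ is a convex function of $\mathbf x$, which proves (i). For (ii), square (i), bound the maximum by the sum and average over $\mathbf x\sim\mathcal N(0,\Sigma)$. Then apply (1) and Lemma 2.1. ∎

The key step is that (i) remains true, with a logarithmic error, when $\Phi'$ is replaced by $\Psi$. The proof compares approximations at doubling scales, as one does for functions of bounded mean oscillation [JN61]. Noise is added to one mode only, which keeps the constants independent of $d$.

**Proposition 3.3.** *For every Gaussian channel $\Phi$ and every $\mathbf x\in\mathbb R^{2d}$,*
$$\beta_\tau(\Psi,\Phi)\le\max_\pm\beta_{\tau_{\pm\mathbf x}}(\Psi,\Phi)+C\delta\log(2+\|S\|\,|\mathbf x|^2).$$

*Proof.* Assume $\mathbf x\ne0$. Choose a symplectic $L$ with $L^TL\le S$, and write $\mathbf x=L^T\mathbf y$. Since $\|(L^TL)^{-1}\|=\|L^TL\|$, we have $|\mathbf y|^2\le\|S\||\mathbf x|^2$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{\mathbf y,J\mathbf y\}$ and put $\Sigma=2L^TPL$. Let $r\ge0$ be the least integer with $4^r\ge|\mathbf y|^2/2$. For $\mathbf u\in\{0,\mathbf x,-\mathbf x\}$ consider the states
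$$\theta_0=\tau_{\mathbf u},\qquad\theta_j=\rho_{(\mathbf m+\mathbf u,\,S+4^{j-1}\Sigma)}\quad(1\le j\le r+1),\qquad\theta_{r+2}=\rho_{(\mathbf m,\,S+4^{r+1}\Sigma)}.$$
The last of these does not depend on $\mathbf u$.

**Step 1: $\theta_j\le5\theta_{j+1}$ for $0\le j\le r+1$.** The state $\rho_{(0,I+2P)}$ is thermal with mean photon number one in one mode, and is the vacuum in the others. Hence $\rho_{(0,I)}\le2\rho_{(0,I+2P)}$. Applying the channel (2) with $X=L$, $Y=S-L^TL$ and $\mathbf w=\mathbf m+\mathbf u$ gives $\theta_0\le2\theta_1$.

For the other indices we use (1) and compare normal densities on the plane $\operatorname{ran}\Sigma$. For $1\le j\le r$ the ratio of the densities is at most $4$. For $j=r+1$, take coordinates in which $4^r\Sigma$ is the identity. Then $|\mathbf u|\le1$, and the ratio at $\mathbf z$ is
$$4\exp\{-\tfrac12|\mathbf z-\mathbf u|^2+\tfrac18|\mathbf z|^2\}\le4e^{1/6}<5.$$

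**Step 2: one channel for three states.** Let $\Phi_j=\Phi_{\theta_j}$ be given by Proposition 3.1, with the same choice $\Phi_*=\Phi_{r+2}$ for all three values of $\mathbf u$. By Step 1 and Lemma 2.1, $\beta_{\theta_j}(\Psi,\Phi_{j+1})\le3\sqrt5\,\delta$. Lemma 3.2(ii) therefore gives, for $0\le j\le r+1$,
$$\beta_{\tau_{\mathbf u}}(\Phi_j,\Phi_{j+1})\le\sqrt2\,\beta_{\theta_j}(\Phi_j,\Phi_{j+1})\le3\sqrt2(1+\sqrt5)\delta\le14\delta.$$
Summing over $j$, we get $\beta_{\tau_{\mathbf u}}(\Psi,\Phi_*)\le\eta:=3\delta+14(r+2)\delta$. By Lemma 3.2(i),
$$\beta_\tau(\Psi,\Phi)\le\eta+\max_\pm\beta_{\tau_{\pm\mathbf x}}(\Phi_*,\Phi)\le2\eta+\max_\pm\beta_{\tau_{\pm\mathbf x}}(\Psi,\Phi).$$
Finally, $r+2\le C\log(2+\|S\||\mathbf x|^2)$. ∎

It remains to write an arbitrary input as the midpoint of two typical components of one thermal state. This is analogous to self-correction in linearity testing [BLR93].

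**Theorem 3.4.** *For every $d$-mode channel $\Psi$ and every $n\ge1$,*
$$\Delta_n(\Psi)\le C\,\delta(\Psi)\log(2dn).$$

*Proof.* Put $M=8n+4$, $\theta=\rho_{(0,MI)}$ and $\Phi=\Phi_\theta$. Let $\tau=\rho_{(\mathbf m,S)}$ satisfy $n_\tau\le n$, and put $f(\mathbf x)=\beta_{\tau_{\mathbf x}}(\Psi,\Phi)$. By (3), $\Sigma:=MI-S\ge(4n+2)I$ and $\mathbf m^T\Sigma^{-1}\mathbf m\le1$.

The state $\theta$ is the average of $\tau_{\mathbf x}$ over $\mathcal N(-\mathbf m,\Sigma)$. By Lemma 2.1, the average of $f^2$ over this law is at most $9\delta^2$. Now let $\mathbf x\sim\mathcal N(0,\Sigma)$. The Cauchy–Schwarz inequality, applied to the ratio of the two densities, gives
$$\mathbb Ef(\mathbf x)\le3\delta\exp\{\tfrac12\mathbf m^T\Sigma^{-1}\mathbf m\}\le5\delta.$$
Average Proposition 3.3 over $\mathbf x$. Using Jensen's inequality and $\mathbb E|\mathbf x|^2\le2dM$, we obtain
$$\beta_\tau(\Psi,\Phi)\le10\delta+C\delta\log\big(2+2dM(4n+2)\big)\le C\delta\log(2dn).$$
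The channel $\Phi$ does not depend on $\tau$. Let $\delta$ decrease to $\delta(\Psi)$. ∎

## 4. Optimality of the Logarithm

Our examples measure the input and then prepare one of the Gaussian states
$$\kappa_y=\int\gamma(v-y)\,\rho_{(v\mathbf e_1,I)}\,dv,\qquad y\in\mathbb R.$$
In $\kappa_y$ the quadrature $q_1$ has law $\mathcal N(y,2)$. By (5),
$$\beta(\kappa_y,\kappa_{y'})^2\le(y-y')^2/8.\tag{7}$$
Let $\Lambda_y$ be the Gaussian channel with constant output $\kappa_y$. Lower bounds on $\Delta_n$ come from the following test.

**Lemma 4.1.** *Let $\tau_-,\tau_0,\tau_+$ be Gaussian states of mean photon number at most $n$ whose means satisfy $\mathbf m_-+\mathbf m_+=2\mathbf m_0$. Suppose that each $\Psi(\tau_i)$ is within Bures distance $\eta$ of a Gaussian state $\sigma_i$ in which $q_1$ has mean $y_i$ and variance at most $4$. Then*
$$\Delta_n(\Psi)\ge c\min\{1,|y_-+y_+-2y_0|\}-\eta.$$

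*Proof.* Let $\Phi$ be a Gaussian channel, and let $\mu_i$ be the mean of $q_1$ in $\Phi(\tau_i)$. By (2), $\mu_-+\mu_+=2\mu_0$. Hence $|y_i-\mu_i|\ge\frac14|y_-+y_+-2y_0|$ for some $i$. The event $q_1>\mu_i$ has probability $1/2$ in $\Phi(\tau_i)$. Its probability in $\sigma_i$ differs from $1/2$ by at least $c\min\{1,|y_i-\mu_i|\}$, and this difference is at most $\beta(\Phi(\tau_i),\sigma_i)$. ∎

We also use the following estimate, proved in Appendix A. For every Gaussian state $\tau$ of any number of modes,
$$\operatorname{tr}\Big(\tau\,\big|\log(1+N)-\log(1+n_\tau)\big|^4\Big)\le C.\tag{8}$$

### 4.1. Dependence on the Photon Number

**Proposition 4.2.** *Let $\varepsilon>0$. Let $\Psi$ measure $N$ and, on obtaining $k$, prepare $\kappa_{\varepsilon\log(1+k)}$. Then, for all $d$ and $n\ge1$,*
$$\delta(\Psi)\le C\varepsilon,\qquad\Delta_n(\Psi)\ge c\min\{1,\varepsilon\log(1+n)\}-C\varepsilon.$$

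*Proof.* For every Gaussian $\tau$, joint convexity together with (7) and (8) gives $\beta_\tau(\Psi,\Lambda_{\varepsilon\log(1+n_\tau)})\le C\varepsilon$. The first claim follows from (6). For the second, apply Lemma 4.1 to the coherent states with means $0$ and $\pm2\sqrt n\,\mathbf e_1$. ∎

**Remark 4.3.** The same bounds hold for a perturbed interferometer. Conditionally on $N=k$, prepare an extra mode in the coherent state of position mean $\varepsilon\log(1+k)$, by a controlled displacement of the vacuum. Mix it with the first mode on a balanced beam splitter and discard it. By (8), replacing $k$ by $n_\tau$ changes the purified output vector by at most $C\varepsilon$ in norm. The resulting channel is Gaussian, so (6) and Lemma 4.1 apply as before.

### 4.2. Dependence on the Number of Modes

For a bounded operator $A$ put $\|A\|_\tau=\|\tau^{1/4}A\tau^{1/4}\|_2$. By (4), this seminorm measures what the reference modes know about $A$. For bounded self-adjoint $Z$, Cauchy–Schwarz gives $\|Z\|_\tau^2\le\operatorname{tr}(\tau Z^2)$. Applying this to $Z^2$ gives $\|\tau^{1/4}Z\|_4^4\le\operatorname{tr}(\tau Z^4)$. Hölder's inequality now yields
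$$\|\tau^{1/2}A\tau^{1/2}\|_1\le\|A\|_\tau\le\|A\|,\qquad\|ZA\|_\tau,\ \|AZ\|_\tau\le\|A\|\operatorname{tr}(\tau Z^4)^{1/4}.\tag{9}$$

For a self-adjoint contraction $B$ and $0<g\le1$ define the channel
$$\Psi_{B,g}(\varrho)=\sum_\pm\operatorname{tr}\Big(\varrho\,\frac{I\pm B}2\Big)\kappa_{\pm g}.$$

**Lemma 4.4.** *For every state $\tau$ and every $b\in[-1,1]$,*
$$\beta_\tau(\Psi_{B,g},\Lambda_{gb})\le g\|B-b\|_\tau+Cg^2.$$

*Proof.* We first recall why, for bounded $M\ge0$,
$$\beta(\tau^{1/2}M\tau^{1/2},\tau)\le\|M-I\|_\tau.\tag{10}$$
Truncating the spectrum of $\tau$ reduces this to the case of invertible $\tau$ in finite dimension. There the fidelity is attained by a projective measurement $(E_i)$ [FC95]. Let $a_i,a_i'$ be the weights of $E_i$ in $\tau^{1/2}M\tau^{1/2}$ and in $\tau$. The square of the left side of (10) is at most $s:=\sum(a_i-a_i')^2/a_i'$. For $Z=\sum(a_i/a_i'-1)E_i$ we have $\operatorname{tr}(\tau Z^2)=s$. Hence
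$$s=\operatorname{tr}\big(Z\tau^{1/2}(M-I)\tau^{1/2}\big)\le\|Z\|_\tau\|M-I\|_\tau\le\sqrt s\,\|M-I\|_\tau,$$
and (10) follows.

By (4),
$$(\mathrm{id}\otimes\Psi_{B,g})(\varphi_\tau)=\int\gamma(u)\,(\tau^{1/2}M_u\tau^{1/2})^T\otimes\rho_{((gb+u)\mathbf e_1,I)}\,du,$$
where
$$M_u=\sum_\pm\frac{I\pm B}2\,e^{s_\pm u-s_\pm^2/2},\qquad s_\pm=g(\pm1-b).$$
The output of $\Lambda_{gb}$ has the same form with $I$ in place of $M_u$. Taylor's formula gives $\|M_u-I-gu(B-b)\|\le Cg^2e^{3|u|}$. The claim follows from joint convexity, (10) and the triangle inequality in $L^2(\gamma)$. ∎

Next consider the collective observable
$$\chi=\frac{q_1^2+\dots+q_d^2-d}{\sqrt d}.$$
In Gaussian states with few photons, it is almost independent of the reference modes and almost normally distributed. This is an instance of the familiar fact that collective observables behave like quadratures [CH71].

**Lemma 4.5.** *Let $\tau$ be Gaussian with $1+n_\tau\le d^{1/8}$, and put $a_\tau=\operatorname{tr}(\tau\chi)$.*

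(i) *If $f:\mathbb R\to\mathbb R$ is smooth and $f,f',f''$ are bounded, then*
$$\|f(\chi)-\operatorname{tr}(\tau f(\chi))\|_\tau\le Cd^{-1/8}\sup|f'|.$$

(ii) *The outcome of $\chi$ in $\tau$ can be coupled with $\zeta\sim\mathcal N(0,2)$ so that $\mathbb E(\chi-a_\tau-\zeta)^2\to0$ as $d\to\infty$, uniformly in $\tau$.*

*Proof.* Write $\nu=n_\tau$, and let $G$ be the covariance of $\varphi_\tau$. This state is pure and has mean photon number $2\nu$. Hence $\operatorname{tr}G^{-1}=\operatorname{tr}G$, and (3) gives
$$\|G-I\|_2^2=\operatorname{tr}\big(G(G+G^{-1}-2I)\big)\le2\|G\|(\operatorname{tr}G-4d)\le128(1+\nu)^2.\tag{11}$$
Let $(\mathbf x,\mathbf y)$ be the positions in $\varphi_\tau$. They are jointly normal, with the symmetric density $|\tau^{1/2}(\mathbf x,\mathbf y)|^2$. Let $\mathbf m_q$ and $Q$ be the mean and covariance of $\mathbf x$. Let $E=E^T$ be the cross-covariance of $\mathbf x$ and $\mathbf y$. By (11), both $\|Q-I\|_2$ and $\|E\|_2$ are at most $12(1+\nu)$.

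(i) Put $\tilde f(\mathbf x)=f\big((|\mathbf x|^2-d)/\sqrt d\big)$. The square of the left side equals the covariance of $\tilde f(\mathbf x)$ and $\tilde f(\mathbf y)$. The Gaussian interpolation formula (see [Pit82]) states that
$$\operatorname{Cov}\big(\tilde f(\mathbf x),\tilde f(\mathbf y)\big)=\int_0^1\mathbb E\big[\nabla\tilde f(\mathbf x_t)^TE\,\nabla\tilde f(\mathbf y_t)\big]\,dt,$$
where $(\mathbf x_t,\mathbf y_t)$ is normal with the same marginals and cross-covariance $tE$. We have $2|\mathbf x^TE\mathbf y|\le\mathbf x^T|E|\mathbf x+\mathbf y^T|E|\mathbf y$, and $\mathbb E\,\mathbf x\mathbf x^T\le(8\nu+2)I$ by (3). Since $\|E\|_1\le\sqrt d\,\|E\|_2$, the covariance is at most
$$\frac4d(8\nu+2)\|E\|_1\sup|f'|^2\le C\,\frac{(1+\nu)^2}{\sqrt d}\sup|f'|^2\le Cd^{-1/4}\sup|f'|^2.$$

(ii) Write $\mathbf x=\mathbf m_q+Q^{1/2}\xi$ with $\xi$ standard normal in $\mathbb R^d$. Then
$$\sqrt d\,(\chi-a_\tau)=(|\xi|^2-d)+\big[\xi^T(Q-I)\xi-\operatorname{tr}(Q-I)+2\mathbf m_q^TQ^{1/2}\xi\big].$$
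The bracket has mean zero and variance $2\|Q-I\|_2^2+4\mathbf m_q^TQ\mathbf m_q\le Cd^{1/4}$. The variable $(|\xi|^2-d)/\sqrt d$ has variance $2$ and tends in law to $\mathcal N(0,2)$. It therefore converges in the quadratic Wasserstein distance. ∎

We switch $\chi$ off slowly at large photon numbers. For $d\ge2$ put
$$h(t)=\max\Big\{0,\ 1-\frac{8\log(1+t)}{\log d}\Big\},\qquad H=h(N),\qquad h_\tau=h(n_\tau).$$
Lemma 4.5 applies whenever $h_\tau>0$. By (8), every Gaussian $\tau$ satisfies
$$\operatorname{tr}\big(\tau(H-h_\tau)^4\big)^{1/4}\le C/\log d.\tag{12}$$
The test states are the vacuum $\tau_0$ and the weakly squeezed state
$$\tau_+=\tau_-=\rho_{(0,\ \lambda I_d\oplus\lambda^{-1}I_d)},\qquad\lambda=1+d^{-1/2}.$$
They have mean zero, and $n_{\tau_\pm}=1/(4\lambda)<1$. Also $a_{\tau_0}=0$, $a_{\tau_\pm}=1$, and $h_{\tau_i}\to1$ as $d\to\infty$.

**Proposition 4.6.** *Let $B=H\sin(\chi)H$ and $g=1/\log d$. For all sufficiently large $d$,*
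$$\delta(\Psi_{B,g})\le\frac C{\log^2d},\qquad\Delta_1(\Psi_{B,g})\ge\frac c{\log d}.$$

*Proof.* For Gaussian $\tau$ put $b_\tau=h_\tau^2\operatorname{tr}(\tau\sin\chi)$. Then
$$B-b_\tau=(H-h_\tau)\sin(\chi)H+h_\tau\sin(\chi)(H-h_\tau)+h_\tau^2\big(\sin\chi-\operatorname{tr}(\tau\sin\chi)\big).$$
By (9) and (12), the first two terms have seminorm at most $Cg$. The third vanishes if $h_\tau=0$, and otherwise has seminorm at most $Cd^{-1/8}\le Cg$. Lemma 4.4 gives $\beta_\tau(\Psi_{B,g},\Lambda_{gb_\tau})\le Cg^2$, and the first claim follows from (6).

By Lemma 4.5(ii), $b_{\tau_0}\to0$ and $b_{\tau_\pm}\to\mathbb E\sin(1+\zeta)=e^{-1}\sin1$. Lemma 4.1 now gives $\Delta_1(\Psi_{B,g})\ge cg-Cg^2$. ∎

These estimates determine the optimal constant.

**Theorem 4.7.** *For all $d\ge1$ and $n\ge1$,*
$$c\log(2dn)\le K(d,n)\le C\log(2dn).$$

*Proof.* The upper bound is Theorem 3.4. Proposition 4.2 with $\varepsilon=1/\log(1+n)$ gives $K(d,n)\ge c\log n$ for all large $n$ and all $d$. Proposition 4.6 gives $K(d,n)\ge K(d,1)\ge c\log d$ for all large $d$ and all $n$.

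It remains to see that $K(d,n)\ge c$ always. In a Gaussian state $N$ is even with probability above $1/2$, because the Wigner function is positive at the origin. A channel with a constant one-photon output therefore has $\Delta_n\ge1/2$, while $\delta\le\sqrt2$. ∎

The distance in Proposition 4.6 tends to zero. A variant of the construction shows that no dimension-free bound $\Delta_1\le\omega(\delta)$ with $\omega(0+)=0$ can hold.

**Theorem 4.8.** *There are $d$-mode channels $\Psi_d$ with $\delta(\Psi_d)\to0$ and $\liminf\Delta_1(\Psi_d)>0$ as $d\to\infty$.*

*Proof.* Put $s=(\log d)^{-1/2}$, $R=(\log d)^{1/4}$ and $f(t)=R\sin(t/R)$. Let $\gamma_s$ be the density of $\mathcal N(0,s^2)$. The channel $\Psi_d$ first measures $H$ weakly, with Kraus operators $\gamma_s(u-H)^{1/2}$, $u\in\mathbb R$. It then measures $\chi$ and prepares $\kappa_{uf(\chi)}$. Fix a Gaussian state $\tau$. All errors below are uniform in $\tau$.

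**Step 1: removing the weak measurement.** In $L^2(\mathbb R)$, the distance between $\gamma_s(\cdot-a)^{1/2}$ and $\gamma_s(\cdot-a')^{1/2}$ is at most $|a-a'|/(2s)$. By (12), replacing $H$ by $h_\tau$ in the Kraus operators therefore costs at most $C/(s\log d)=o(1)$ in $\beta_\tau$. After this replacement, $u\sim\mathcal N(h_\tau,s^2)$ is independent of everything else. By (7) and joint convexity, replacing $u$ by $h_\tau$ costs at most $sR=o(1)$.

We are left with the channel $\Psi'$ that measures $\chi$ and prepares $\kappa_{h_\tau f(\chi)}$. If $h_\tau=0$, this is $\Lambda_0$. Assume from now on that $h_\tau>0$.

**Step 2: decoupling the reference modes.** With $f_v(t)=\gamma(v-h_\tau f(t))$ we have
$$(\mathrm{id}\otimes\Psi')(\varphi_\tau)=\int(\tau^{1/2}f_v(\chi)\tau^{1/2})^T\otimes\rho_{(v\mathbf e_1,I)}\,dv.$$
By (9) and Lemma 4.5(i), this state differs from $\tau^T\otimes\Psi'(\tau)$ in trace norm by at most
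$$Cd^{-1/8}\int\sup_{|y|\le R}|\gamma'(v-y)|\,dv\le C(1+R)\,d^{-1/8}=o(1).$$

**Step 3: linearization.** With $\zeta\sim\mathcal N(0,2)$, the state
$$\sigma_\tau=\mathbb E\,\kappa_{h_\tau(f(a_\tau)+f'(a_\tau)\zeta)}$$
is Gaussian. In it, $q_1$ has mean $h_\tau f(a_\tau)$ and variance at most $4$. We have $|f'|\le1$ and $|f''|\le1/R$. So Lemma 4.5(ii), (7) and joint convexity give $\beta(\Psi'(\tau),\sigma_\tau)\le o(1)+C/R=o(1)$.

Thus $\Psi_d$ is within $o(1)$, in $\beta_\tau$, of a channel with a constant Gaussian output. By (6), $\delta(\Psi_d)\to0$. For the test states $\tau_0$ and $\tau_\pm$, the means $h_\tau f(a_\tau)$ tend to $0$ and $1$. Lemma 4.1 gives $\Delta_1(\Psi_d)\ge c-o(1)$. ∎

## 5. The Role of the Reference Modes

In the exact theorem it does not matter whether reference modes are allowed. In Theorem 3.4, however, $\delta$ cannot be replaced by $\delta_0$.

**Theorem 5.1.** *Let $d\ge1$.*

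(i) *There is no finite $K$ such that $\Delta_1(\Psi)\le K\delta_0(\Psi)$ for all $d$-mode channels $\Psi$.*

(ii) *For every $n\ge4000$ there is a $d$-mode channel with $\delta_0(\Psi)\le C/n$ and $\Delta_n(\Psi)\ge1/3$.*

*Proof.* (i) Let $B$ be the vacuum projection. For any state $\tau$ put $b=\operatorname{tr}(\tau B)$. Then $\Psi_{B,g}(\tau)=\Psi_{bI,g}(\tau)$, and by Lemma 4.4 this state is within $Cg^2$ of $\kappa_{gb}$. Hence $\delta_0(\Psi_{B,g})\le Cg^2$. The coherent states with means $0$ and $\pm2\mathbf e_1$ have $b=1$ and $b=e^{-1}$. So Lemma 4.1 gives $\Delta_1(\Psi_{B,g})\ge cg-Cg^2$. Let $g\to0$.

(ii) Put $\varepsilon=500/n\le1/8$ and $f(t)=\sqrt n\,t|t|^\varepsilon$. Let $\Psi$ measure $q_1$ and, on obtaining $t$, prepare $\kappa_{f(t)}$.

**Step 1: the outputs are almost Gaussian.** For a Gaussian input, $t$ is a positive multiple of $a+\xi$, where $a\in\mathbb R$ and $\xi$ is standard normal. Thus $f(t)$ is an affine function of $G(\xi)$, where $G$ is determined by
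$$G'(u)=e^{\varepsilon\ell(u)},\qquad\ell(u)=\log\frac{|a+u|}{1+|a|},\qquad\mathbb E\,G(\xi)=0.$$
We have $e^{|\ell(u)|}\le(1+|u|)(1+|a+u|^{-1})$, so $\mathbb E\,e^{|\ell(\xi)|/2}\le C$ uniformly in $a$. By Gaussian integration by parts, the relative entropy of the law of $G(\xi)$ with respect to $\gamma$ is
$$\mathbb E\big[\tfrac12(G^2-\xi^2)-\log G'\big]=\mathbb E\big[\tfrac12(G-\xi)^2+G'-1-\log G'\big].$$
The Gaussian Poincaré inequality gives $\mathbb E(G-\xi)^2\le\mathbb E(G'-1)^2$. Both $(G'-1)^2$ and $G'-1-\log G'$ are at most $\varepsilon^2\ell^2e^{|\ell|/4}$. The relative entropy is therefore at most $C\varepsilon^2$.

The preparation $y\mapsto\kappa_y$ sends normal laws to Gaussian states. By data processing, every Gaussian $\tau$ satisfies
$$\inf_{\sigma\text{ Gaussian}}D(\Psi(\tau)\|\sigma)\le C\varepsilon^2.\tag{13}$$
In particular $\delta_0(\Psi)\le C\varepsilon$.

**Step 2: no Gaussian channel is close.** For $\alpha\in\{\frac12,\frac34,1\}$ take the squeezed state with mean $\alpha\sqrt n\,\mathbf e_1$, with variances $1/n$ and $n$ for $q_1$ and $p_1$, and with the other modes in the vacuum. Its mean photon number is at most $n$.

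With probability at least $0.95$ we have $|t-\alpha\sqrt n|\le2/\sqrt n$, and on this interval $f'\le2n^{(1+\varepsilon)/2}$. An $\mathcal N(0,2)$ variable lies in $[-3,3]$ with probability at least $0.95$. So, with probability at least $0.9$, the output quadrature $q_1$ lies within $7n^{\varepsilon/2}$ of $f(\alpha\sqrt n)$.

Suppose that a Gaussian channel were within $1/3$ of $\Psi$ on these three inputs. Its outputs would give these intervals probability above $1/2$, so their means would lie in the intervals. These means are affine in $\alpha$. Since $\alpha^{1+\varepsilon}$ has second derivative at least $\varepsilon$ on $[\frac12,1]$, we would get
$$28n^{\varepsilon/2}\ge f(\sqrt n)-2f(\tfrac34\sqrt n)+f(\tfrac12\sqrt n)\ge\tfrac1{16}\varepsilon n^{1+\varepsilon/2}.$$
This contradicts $\varepsilon n=500$. ∎

## 6. Conclusion

Preservation of Gaussian states with reference modes is a stable definition of a Gaussian channel, and on Gaussian inputs its stability constant has order exactly $\log(2dn)$. For fixed $d$, an error $\delta$ can grow to a constant only at photon numbers exponential in $1/\delta$. If the error is measured without reference modes, this can happen at photon numbers of order $1/\delta_0$.

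The same examples answer a question of Zhuang, Shor and Shapiro. They define $d_{\mathcal G}$, $\tilde\delta_{\mathcal G}$ and $D_{\mathcal G}$ as we defined $\delta_0$, $\delta$ and $\Delta_n$, with the relative entropy in place of $\beta$. In $D_{\mathcal G}$ there is no bound on the photon number, and heralded Gaussian operations are allowed as well as Gaussian channels. They prove $d_{\mathcal G}\le\tilde\delta_{\mathcal G}\le D_{\mathcal G}$ [ZSS18, Theorem 1], and leave open whether the inequalities can be strict. **Both can be strict, by arbitrarily large factors, already for one mode.**

1. The one-mode channel of Theorem 5.1(ii) has $d_{\mathcal G}\le C/n^2$ by (13). Theorem 3.4 gives $\delta(\Psi)\ge c/\log n$. Hence $\tilde\delta_{\mathcal G}\ge\delta(\Psi)^2\ge c/\log^2n$.

2. The channel of Proposition 4.2 has $\tilde\delta_{\mathcal G}\le C\varepsilon^2$. This follows from joint convexity, (8) and $D(\kappa_y\|\kappa_{y'})\le(y-y')^2/2$. On the other hand, $D_{\mathcal G}=\infty$.

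   To see this, apply a Gaussian operation, heralded or not, to one half of a two-mode squeezed state, and project the other half onto a coherent state. It follows that the coherent input with mean $t\mathbf e_1$ produces a law $\mathcal N(at+w,v)$ for $q_1$, with $a,w,v$ independent of $t$. Under our channel, $q_1-\varepsilon\log(1+t^2/4)$ has a second moment bounded uniformly in $t$. Since $\varepsilon\log(1+t^2/4)-at-w$ is unbounded, the fidelity of the two outputs has infimum zero. Their relative entropy is therefore unbounded.

Our upper bound concerns Gaussian inputs and is not a bound in the diamond norm. We also do not know whether the dependence on $n$ disappears when $\Psi$ is a unitary channel.

## Appendix A. Concentration of the Photon Number

Estimate (8) follows by integrating the tail bound below.

**Proposition A.1.** *Let $\tau=\rho_{(\mathbf m,S)}$, and regard $N$ as a random variable in the state $\tau$. For $0<s\le1$ and $u\ge0$,*
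$$\mathbb E(1-s)^N\le(1+sn_\tau)^{-1/2},\qquad\mathbb P\Big(\Big|\log\frac{1+N}{1+n_\tau}\Big|\ge u\Big)\le4e^{-u/2}.$$

*Proof.* Let $1+2a_i$ be the eigenvalues of $S$, and let $m_i$ be the coordinates of $\mathbf m$ in an orthonormal eigenbasis. The operator $s^d(1-s)^N$ is the thermal state with covariance $(2/s-1)I$. The Gaussian integral for the overlap of two Gaussian states gives
$$\mathbb E(1-s)^N=\prod_{i=1}^{2d}(1+sa_i)^{-1/2}\exp\Big\{-\frac s4\sum_{i=1}^{2d}\frac{m_i^2}{1+sa_i}\Big\}.$$
Write $n_\tau=n_0+n_1$, with $n_0=\frac12\sum a_i$ and $n_1=|\mathbf m|^2/4$. Put $w=1+sn_0$.

By Section 2.1, the $a_i$ come in pairs $a,a'$ with $(1+2a)(1+2a')\ge1$. For such a pair, $a+a'\ge0$ and $aa'\ge-(a+a')/2$. Hence $(1+sa)(1+sa')\ge1+s(a+a')/2$, and so $\prod(1+sa_i)\ge w$. Applying (3) to $\rho_{(0,S)}$ gives $a_i\le2n_0+\frac12$, so that $1+sa_i\le2w$. Therefore
$$\mathbb E(1-s)^N\le w^{-1/2}e^{-sn_1/(2w)}\le(w+sn_1)^{-1/2}=(1+sn_\tau)^{-1/2}.$$

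For real $k\ge1$ take $s=1/(2k)$. On the event $N\le k$ we have $(1-s)^N\ge1/2$. Thus
$$\mathbb P(1+N\le k)\le3\sqrt{k/(1+n_\tau)},$$
and this holds trivially for $0<k<1$. With $k=e^{-u}(1+n_\tau)$ it bounds the lower tail by $3e^{-u/2}$. Markov's inequality bounds the upper tail by $e^{-u}$. ∎
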